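# The Price of Teaching a Greedy Ad Hoc Teammate in a Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knowledgeable agent on an ad hoc team may be able to influence its teammate only by giving up reward to demonstrate an action. We determine the optimal cost of this trade-off, up to logarithmic factors, in the three-armed cooperative bandit with a greedy learner and discounted rewards. For effective horizon $H$, the worst-case regret of the optimal teacher is $\tilde\Theta(H^{\alpha})$. The exponent $\alpha$ depends on the payoff distributions only through the ratio of their variances, and it takes every value between $1/3$ and $2/3$. For equally noisy arms, $7/15\le\alpha<1/2$, so the team beats the $\sqrt H$ bound that limits every learner working alone. The rate is attained by answering each mistake with one demonstration until a budget runs out. The worst-case result extends to any fixed number of arms.

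**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Ad Hoc Teams, Teaching, Multi-armed Bandits, Regret, Persistence Exponents

## 1. INTRODUCTION

Agents that stay in service for a long time end up working beside agents that they cannot reprogram. In such an *ad hoc team* [15], better information helps a teammate only if it can be conveyed through behavior. Behavior chosen to inform usually earns less reward.

Stone and Kraus [17] modeled this conflict as a bandit shared by a teacher and a greedy learner, and Barrett and Stone [6] studied its discounted form. They show that teaching is sometimes worthwhile, and they rule out certain actions. They leave open how much teaching is needed and how much the team must lose. We answer both questions with a simple policy and a lower bound, valid for all policies, that matches it up to logarithmic factors.

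Section 2 gives an example, and Section 3 specifies the model. Section 4 proves the main theorem, for three arms. Section 5 treats many arms, where teaching with inferior arms can lower the regret by a polynomial factor. Section 6 discusses earlier work, and Section 7 concludes.

## 2. MOTIVATING EXAMPLE

Two robots harvest fruit and record their yields in a shared log. The older robot can reach two orchards, and it always visits the one with the higher average in the log. The newer robot knows which orchard is really better. It can also reach a third orchard that is better than both.

The newer robot can add an entry about one of the first two orchards only by spending a day there. It cannot choose what the entry says, so a demonstration can backfire. On the other hand, it need not make the log accurate. It only needs the older robot to abandon the worse orchard while that orchard's average happens to be low. After that, the average is never corrected. The cost of teaching is therefore governed by the waiting time for a favorable accident, and this time turns out to have a power-law tail.

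## 3. MULTI-ARMED BANDIT

We use the model of [6, 17]. In each round $r=0,1,\dots$ the teacher pulls an arm and then the learner does. Both payoffs are weighted by $\gamma^r$, and we write $H=1/(1-\gamma)\ge2$.

Both agents can pull $\text{Arm}_1,\dots,\text{Arm}_z$, and both see all pulls of these arms. Only the teacher can pull $\text{Arm}_*$. The learner starts with no data. It pulls an unseen arm if there is one, and otherwise an arm with the highest sample mean, breaking ties arbitrarily. The teacher knows the distributions and the learner's rule.

The means satisfy $\mu_*>\mu_1>\mu_i$ for $i\ge2$, with gaps $\Delta_i=\mu_1-\mu_i\le1$. The $n$th pull of $\text{Arm}_i$ pays $\mu_i+\sigma_i\xi_{i,n}$. The noise terms are independent, are identically distributed for each arm, and have mean 0 and variance 1. For a fixed $B\ge2$ we assume
$$E[e^{\lambda\xi_{i,n}}]\le e^{B\lambda^2}\ \text{ for all }\lambda,\qquad \sigma_i\in[1/B,B],\qquad \mu_*-\mu_1\in[1/B,B].$$
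This covers normal payoffs and nonconstant bounded payoffs. The *regret* of a policy is $H(\mu_*+\mu_1)$ minus the team's expected discounted payoff. Let $R^*$ be its infimum over all teacher policies.

The positive constants $c,C$ may change from line to line. They, and the meaning of "large," depend only on $B$ and $z$. We use four standard facts, in which $S(n)$ is a sum of $n$ noise terms of one arm.

**(F1) Harris's inequality [7].** Bounded, coordinatewise nondecreasing functions of independent variables are nonnegatively correlated.

**(F2) Maximal inequality.** Doob's inequality for the reverse martingale $S(n)/n$ gives
$$P\Big(\sup_{n\ge k}|S(n)|/n\ge v\Big)\le\min\big\{1/(kv^2),\ 2e^{-kv^2/(4B)}\big\}.$$

**(F3) Sakhanenko's coupling [14].** If $\lambda>0$ and $\lambda E[|\xi|^3e^{\lambda|\xi|}]\le1$, then $S$ can be coupled with a standard Gaussian random walk $Z$ so that
$$E\exp\big(c_0\lambda\max_{k\le n}|S(k)-Z(k)|\big)\le1+\lambda n,$$
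where $c_0>0$ is absolute. Under our assumptions $\lambda$ can be chosen to depend only on $B$.

**(F4) Small shifts.** Let $T\ge3$. Shift a Brownian motion or Gaussian random walk by a function $h$ with $\|h\|\le(\log T)^{-1/2}$, where $\|h\|$ is the $L^2$ norm of its derivative or increments. The probabilities $P_1,P_2$ of any event under the two laws, in either order, satisfy $P_1\le e^3P_2+T^{-2}$. Indeed, the log-likelihood ratio has law $\mathcal N(\|h\|^2/2,\|h\|^2)$, so it exceeds 3 with probability at most $T^{-2}$.

## 4. THREE ARMS WITH SUB-GAUSSIAN DISTRIBUTIONS

In this section $z=2$, $\Delta=\Delta_2$, and $\kappa=\sigma_2/\sigma_1$.

### 4.1 The cost of teaching follows a power law

**Definition 1.** *The echo policy with budget $J$ pulls $\text{Arm}_1$ immediately after each of the learner's first $J$ pulls of $\text{Arm}_2$. At all other times it pulls $\text{Arm}_*$.*

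The exponent comes from a one-dimensional problem. Let
$$g(\rho)=1-\frac{\kappa^2(1-\rho)^2}{\kappa^2+\rho^2}=\rho+\frac{\rho(1-\rho)(\rho+\kappa^2)}{\kappa^2+\rho^2}\qquad(0\le\rho\le1),$$
with $g=0$ to the left of this interval and $g=1$ to the right. The function $g$ is Lipschitz and nondecreasing. For a measurable control $e(t)\in\{0,1\}$, consider
$$u'(t)=\begin{cases}g(u(t)/t)&\text{if }e(t)=1,\\-\kappa^2&\text{if }e(t)=0.\end{cases}\tag{1}$$

**Definition 2.** *A path $w$ survives $[a,b]$ if the solution of (1) with $u(a)=a$ and $e(t)=\mathbf 1\{w(t)\le0\}$ has $u(b)>0$. For a standard Brownian motion $W$, let $p(L)=P(W\text{ survives }[1,L])$, with $p(L)=1$ for $L\le1$. Let*
$$\theta(\kappa)=\lim_{L\to\infty}\frac{-\log p(L)}{\log L}.$$

**THEOREM 1.** *The limit $\theta(\kappa)$ exists. Let $N=\min\{\Delta H,\Delta^{-2}\}$. For large $N$,*
$$\frac{N^{1-\theta(\kappa)}}{C(\log N)^{C}}\ \le\ R^*\ \le\ C(\log N)^C\,N^{1-\theta(\kappa)},$$
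*and for bounded $N$ the regret $R^*$ is bounded. The echo policy with budget $\lceil\Delta H\rceil$ attains these upper bounds. The function $\theta$ is continuous and nondecreasing, and*
$$\frac{\arctan\kappa}{\pi}<\theta(\kappa)\le\frac{\arctan\sqrt{2\kappa+4\kappa^2}}{\pi},\qquad \frac14<\theta(1)\le\frac3{10}.\tag{2}$$

We have $N\le H^{2/3}$, with equality at $\Delta=H^{-1/3}$. By (2), $\theta$ tends to $0$ as $\kappa\to0$ and to $1/2$ as $\kappa\to\infty$. This gives the following, where $\tilde\Theta$ hides powers of $\log H$.

**COROLLARY 1.** *The worst case of $R^*$ over $\Delta$ is $\tilde\Theta(H^{\alpha(\kappa)})$, where $\alpha=\frac23(1-\theta)$. The range of $\alpha$ is exactly $(1/3,2/3)$, and $7/15\le\alpha(1)<1/2$.*

For comparison, a fixed opening lesson of $H^{2/3}$ pulls of each arm gives the usual $\tilde O(H^{2/3})$ guarantee. Without a teacher, every learning algorithm has worst-case regret $\Omega(\sqrt H)$ on two unit-variance normal arms [9].

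The intuition for the proof is that two events control the problem. A long run of mistakes under the echo policy requires a *chain* in the payoff sequences. A slightly stronger pattern, a *wall*, blocks every teacher. We show that the two have the same probability up to logarithmic factors.

Let $S_i(n)=\sum_{k\le n}\xi_{i,k}$, and put $X(n)=S_1(n)/n$ and $Y(m)=\kappa S_2(m)/m$. After $n$ pulls of $\text{Arm}_1$ and $m$ pulls of $\text{Arm}_2$, the learner compares $X(n)+\Delta/\sigma_1$ with $Y(m)$. Let $1\le s\le T$ be integers.

**Definition 3.** *$\mathrm{Chain}(s,T)$ is the event that there are integers $1\le n_1<\dots<n_{T-1}$ with*
$$X(n_m)\le\max_{m\le m'<m+s}Y(m')\qquad(1\le m<T).$$

**Definition 4.** *$\mathrm{Wall}(s,T)$ is the event that there are integers $2s\le n_s<\dots<n_{T-1}<2T$ with*
$$\max\{X(n_m),X(n_m+1)\}+B/\sqrt T<Y(m)\qquad(s\le m<T).\tag{3}$$

Call an event *adverse* if it is preserved by lowering the noise terms of $\text{Arm}_1$ and raising those of $\text{Arm}_2$. Chains and walls are adverse. By (F1), the probability of an intersection of adverse events is at least the product of their probabilities.

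We write $\ell=\log T$ and $G=\lceil\ell^4\rceil$. The notation $f\lesssim f'$ means $f\le C\ell^Cf'$.

### 4.2 Gaussian chains reduce to one Brownian motion

By the comparison principle, the solution of (1) is nondecreasing in its initial value and in $e$. Also, $u\le t$ is preserved, and so is $u\le0$. Hence lowering a path preserves survival, and survival of an interval implies survival of each subinterval. By scaling, $W$ survives $[a,b]$ with probability $p(b/a)$.

**LEMMA 1.** *For $K\ge1$, $p(KL)\ge p(L)/(\pi\sqrt K)$. In particular, $p(T)\ge1/(\pi\sqrt T)$.*

PROOF. It suffices to treat $L\ge1$. If $W\le0$ on $[1,K]$, then $u(K)=K$. If $W$ also survives $[K,KL]$, it therefore survives $[1,KL]$. Given $W(K)$, these two events are independent, and both conditional probabilities are nonincreasing in $W(K)$. So the events are nonnegatively correlated. Their probabilities are $\pi^{-1}\arcsin K^{-1/2}$ and $p(L)$. □

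Lemma 1 lets us absorb additive errors of order $1/T$ below.

Let $Z_1,Z_2$ be independent standard Gaussian random walks, and put $x(n)=Z_1(n)/n$ and $y(m)=\kappa Z_2(m)/m$. For a function $d$, let $Q_d(a,b)$ be the event that there are integers $a\le n_a<\dots<n_{b-1}$ with $x(n_m)\le y(m)+d(m)$ for $a\le m<b$.

**LEMMA 2.** *For large $T$ and integers $G\le a<b\le T$,*
$$c\,p(b/a)\le P(Q_0(a,b))\le C\,p(b/a).$$

PROOF. Search for the indices by taking each as early as possible. Start at $(n,m)=(a,a)$, and move from $(n,m)$ to $(n+1,m+e)$, where $e=\mathbf 1\{x(n)\le y(m)\}$. The event $Q_0(a,b)$ holds exactly when $m$ reaches $b$.

We use the time change of Robbins and Siegmund [13],
$$t=(1/n+\kappa^2/m)^{-1}.$$
Along any fixed lattice path, let $t_k$ be the value of $t$ at step $k$. The values of $x(n)-y(m)$ at steps $j\le k$ have covariance $1/t_k$. So the values of $t\,(x(n)-y(m))$ have the joint law of $(W(t_k))_k$. Following a given finite path is a condition on their signs. The search therefore has the same law as the search that uses $e=\mathbf 1\{W(t_k)\le0\}$ at step $k$, and we study the latter.

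Interpolate the lattice path linearly and parametrize it by $t$. Put $\rho=m/n\le1$ and $u=m-\kappa^2t=t\rho$. When $e=0$, $u'=-\kappa^2$. When $e=1$, we have $dn=dm$, and so
$$u'=\frac{(\rho+\kappa^2)^2}{\rho^2+\kappa^2}-\kappa^2=g(\rho).$$
Thus $u$ solves (1), starting from $u(t_0)=t_0=a/(1+\kappa^2)$. Along the path, $\kappa^2t<m\le(1+\kappa^2)t$. There are two cases.

- If $m$ reaches $b$, then $u$ is positive up to time $b/(1+\kappa^2)$.
- Otherwise $m$ stops at some $m_\infty<b$, and $u\to0$ as $t\to m_\infty/\kappa^2<b/\kappa^2$.

Each step increases $t$ by at most $1+\kappa^{-2}$. Except with probability $T^{-2}$, $W$ varies by less than $\ell$ over every interval of this length in $[0,CT]$. In that case,
$$\mathbf 1\{W(t)+\ell\le0\}\le e(t)\le\mathbf 1\{W(t)-\ell\le0\}.$$
By comparison, reaching $b$ implies that $W-\ell$ survives $[t_0,b/(1+\kappa^2)]$. Conversely, if $W+\ell$ survives $[t_0,b/\kappa^2]$, then $b$ is reached.

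The shifts $\pm\ell\min\{t/t_0,1\}$ have norm $\ell/\sqrt{t_0}\le C/\ell$. Fact (F4) and Lemma 1 now give both bounds. □

### 4.3 Only the ratio of the variances matters

**LEMMA 3.** *Fix $A>0$, and let constants also depend on $A$. For large $T$ and $1\le k\le3T$,*
$$P\big(S_i(n)/n<-A/\sqrt T\text{ for all }n\in[k,2k]\big)\ge c.$$
*The same holds for $-S_i$.*

PROOF. On this interval, $An/\sqrt T<4A\sqrt k$. For $k$ above a constant $k_0$, the Berry–Esseen theorem gives $S_i(k)\le-(4A+2)\sqrt k$ with probability at least $c$. Independently, the walk rises by less than $2\sqrt k$ throughout the next $k$ steps with probability at least $3/4$, by Kolmogorov's inequality.

For $k\le k_0$, require each of the first $2k$ terms to be at most $-c$. This has probability bounded below, because mean 0, variance 1 and a bounded fourth moment imply $P(\xi\le-c)\ge c$. □

**LEMMA 4.** *For large $T$ and $1\le s\le T$,*
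$$P(\mathrm{Chain}(s,T))\lesssim p(T/s)\lesssim P(\mathrm{Wall}(s,T)).$$

PROOF. Couple $S_i$ with $Z_i$ by (F3), independently for $i=1,2$. With probability at least $1-C/T$, all of the following hold:

- $|S_i(n)-Z_i(n)|\le C\ell$ for $n\le2T$;
- $|S_i(n')-S_i(n)|\le\ell\sqrt{n'-n}$ for $0\le n\le n'\le2T$;
- $|X(n)|,|x(n)|\le\ell/\sqrt T$ for all $n\ge T$.

Call this event $\mathcal R$. On $\mathcal R$, whenever $s\le n\le n'\le\min\{n+s+1,2T\}$,
$$|X(n')-x(n)|+|Y(n')-y(n)|\le C\ell\sqrt s/n.\tag{4}$$

Let $a=sG$ and $b=\lfloor T/G\rfloor$, and first suppose $a<b$. For a sufficiently large constant $K$, put
$$d(m)=K\ell\big(\sqrt s/m+1/\sqrt T\big).$$
Adding $\pm d$ to $y$ on $[a,b]$ amounts to adding $\pm m\,d(m)/\kappa$ to $Z_2(m)$. Extend this shift linearly on $[0,a]$, starting from 0, and keep it constant after $b$. Its norm is at most $(K\ell/\kappa)(\sqrt{s/a}+\sqrt{b/T})\le C/\ell$. By (F4) and Lemma 2, both $Q_d(a,b)$ and $Q_{-d}(a,b)$ have probability within constant factors of $p(b/a)$. By Lemma 1,
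$$p(T/s)\le p(b/a)\lesssim p(T/s).$$

*Chains.* Suppose that $\mathcal R$ holds and $(n_m)$ is a chain. For $a\le m<b$, set $n'_m=\min\{n_m,T+m\}$. These indices strictly increase and satisfy $m\le n'_m\le2T$. If $n'_m\ne n_m$, both are at least $T$, so $X(n'_m)\le X(n_m)+2\ell/\sqrt T$. With (4), this gives $x(n'_m)\le y(m)+d(m)$ in every case. Thus $Q_d(a,b)$ holds, which proves the first bound.

*Walls.* Suppose that $\mathcal R$ holds and $(n_m)$ witnesses $Q_{-d}(a,b)$. Set $n'_m=\min\{n_m+s,T+m\}$. These indices strictly increase and lie in $[m+s,m+T]$.

If $n'_m=n_m+s$, then (4) bounds $X(n'_m)$ and $X(n'_m+1)$ by $x(n_m)+C\ell\sqrt s/m$. Otherwise $n_m$ and $n'_m$ are at least $T$, and both values are at most $x(n_m)+2\ell/\sqrt T$. In either case, (4) for $Y$ and the choice of $K$ give (3) for $n'_m$.

So, with probability at least $c\,p(T/s)$, there are strictly increasing indices in $[m+s,m+T]$ that satisfy (3) for $a\le m<b$. This event is adverse. Complete the indices by using $m+s$ for $s\le m<a$ and $m+T$ for $b\le m<T$. The result is a wall provided that
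$$Y\ge0\text{ on }[s,a]\cup[b,T],\qquad X<-B/\sqrt T\text{ on }[2s,a+s]\cup[T,2T].$$
These ranges are covered by $O(\log G)$ intervals of the form $[k,2k]$. By Lemma 3 and (F1), the extra conditions cost a factor $c^{O(\log G)}\ge\ell^{-C}$.

Finally, suppose $a\ge b$. Then $T/s\le2G^2$, so the chain bound follows from Lemma 1. For the wall, use $n_m=m+s$ throughout and apply Lemma 3 on $O(\log G)$ intervals as above. □

### 4.4 The survival probability follows a power law

**LEMMA 5.** *The limit $\theta$ exists, and $T^{-\theta}\lesssim p(T)\lesssim T^{-\theta}$ for $T\ge3$. It is continuous and nondecreasing in $\kappa$.*

PROOF. We first show that, for integers $1\le s\le T$,
$$p(s)\,p(T/s)\lesssim p(T)\lesssim p(s)\,p(T/s).\tag{5}$$
By Lemma 1 we may assume that $s$ is large and that $sG<T$. Since
$$\mathrm{Wall}(1,s)\cap\mathrm{Wall}(s,T)\subseteq\mathrm{Chain}(1,T),$$
the first inequality follows from (F1) and Lemma 4.

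For the second, suppose that $W$ survives $[1,T]$ and $W(s)\ge-\ell\sqrt s$. The latter fails with probability at most $T^{-2}$. Then $W$ survives $[1,s]$, and $W-W(s)-\ell\sqrt s$ survives $[sG,T]$. Call the last event $E$. It is independent of the path up to time $s$, so
$$P(E)=2P(E,\ W(s)\le0)\le2P\big(W-\ell\sqrt s\text{ survives }[sG,T]\big)\lesssim p(T/s).$$
The last step uses (F4), with a shift of norm $\ell/\sqrt G$, and Lemma 1. This proves (5).

Let $f(v)=-\log p(e^v)$ for $v\ge0$. Lemma 1 controls rounding, so (5) gives
$$|f(v+v')-f(v)-f(v')|\le C\log(2+v+v').$$
Summing a telescoping series shows that $F(v)=\lim_k2^{-k}f(2^kv)$ exists and that $|F(v)-f(v)|\le C\log(2+v)$. The function $F$ is additive and nondecreasing, so $F(v)=\theta v$. This proves the power law, uniformly for $\kappa$ in compact subsets of $(0,\infty)$.

Both velocities in (1) are nonincreasing in $\kappa$, so $\theta$ is nondecreasing.

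For continuity, start (1) at $u(1)=1$, and let $\zeta$ be the time at which $u$ hits 0. Thus $p(L)=P(\zeta>L)$. Since $u$ decreases only where $W>0$, we have $W(\zeta)\ge0$. By the strong Markov property, $u$ is almost surely negative after $\zeta$. For fixed $\kappa$, it follows that $P(u(L)=0)=P(\zeta=L)$, which is zero for all but countably many $L$. Since $u(L)$ is pathwise continuous in $\kappa$, the probability $p(L)$ is continuous at $\kappa$ for all other $L$. Letting $L\to\infty$ through these values and using the uniform convergence proves that $\theta$ is continuous. □

### 4.5 The teacher should answer each mistake with one demonstration

Run the echo policy with budget $J$, and let $D$ be the learner's total number of pulls of $\text{Arm}_2$.

**LEMMA 6.** *For $1\le k\le J$,*
$$P(D\ge k)\le C\min\big\{k^{-\theta}\log^C(k+2),\ e^{-c\Delta^2k}\big\}.$$

PROOF. We may assume $k$ is large. Suppose $D\ge k$. For $1\le m<k$, let $n_m$ be the number of pulls of $\text{Arm}_1$ made before the learner's $(m+1)$st pull of $\text{Arm}_2$. The teacher answered each earlier pull, so $1\le n_1<\dots<n_{k-1}$. The learner is greedy, so $X(n_m)+\Delta/\sigma_1\le Y(m)$.

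Hence $\mathrm{Chain}(1,k)$ holds, and Lemmas 4 and 5 give the first bound. The inequality for $m=k-1$, together with (F2), gives the second. □

The teacher loses at most $B\min\{D,J\}$. The learner loses at most $D$ when $D<J$, and at most $\Delta H$ in any case. So the regret is at most
$$(B+1)\sum_{k\le J}P(D\ge k)+\Delta H\,P(D\ge J).\tag{6}$$

Take $J=\lceil\Delta H\rceil$, so that the last term is at most $\sum_{k\le J}P(D\ge k)$. If $N=\Delta H$, this sum has at most $N+1$ terms. If $N=\Delta^{-2}$, the terms with $k>CN\log(N+2)$ contribute $O(1)$. Since $\theta\le1/2$ by Lemma 1, summing the first bound of Lemma 6 proves the upper bounds in Theorem 1.

### 4.6 No teacher can do much better

**LEMMA 7.** *For large $N$ and $T=\lfloor N\rfloor$, every policy has regret $\gtrsim T^{1-\theta}$.*

PROOF. We keep $z$ in the notation for use in Section 5. Let $s=2z$, and consider three adverse events:

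1. $\mathrm{Wall}(s,T)$.
2. $X(n)<-B/\sqrt T$ for $n\le2s$, and $Y(m)\ge0$ for $m<s$.
3. $X(n)<-(2\kappa+B)/\sqrt T$ for $3T\le n\le4T$, and $Y(m)>-2\kappa/\sqrt T$ for all $m\ge T$.

By (F1), (F2) and Lemmas 3–5, they hold together with probability $\gtrsim T^{-\theta}$. We show that every policy then loses at least $cT$.

By event 2, setting $n_m=m+s$ for $m<s$ extends the wall to all $1\le m<T$. Let $(n,m)$ be the pull counts at a turn of the learner. Since $\Delta/\sigma_1\le B/\sqrt T$, the learner strictly prefers $\text{Arm}_2$ when $n\in\{n_m,n_m+1\}$.

We claim that $n\le n_m+1$ at each of the learner's turns from round $z$ on, as long as $m<T$. In round $z$, all arms have been seen and $n\le2z+1=n_1$. For the inductive step, let $(n',m')$ be the counts at the next turn, with $m'<T$.

*Case 1: the learner pulls $\text{Arm}_1$.* Then $n\le n_m-1$. Whatever the teacher does, $n'\le n+2\le n_{m'}+1$.

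*Case 2: the learner pulls $\text{Arm}_2$.* Then $m'>m$, and $n'\le n+1\le n_m+2\le n_{m'}+1$.

This proves the claim, so $n>2T$ implies $m\ge T$. By event 3, the learner never pulls $\text{Arm}_1$ when $3T\le n\le4T$.

Now consider the first $\lfloor H\rfloor$ rounds, each of which has weight at least $1/e$. If $n$ reaches $4T$ in these rounds, the teacher has pulled $\text{Arm}_1$ at least $T$ times, losing at least $T/(eB)$. Otherwise the learner pulls $\text{Arm}_2$ at least $\lfloor H\rfloor-4T-z\ge H/2$ times, because $T\le H^{2/3}$. This loses at least $\Delta H/(2e)\ge cT$. □

### 4.7 The exponent exceeds 1/4 for equally noisy arms

It remains to prove (2). We observe $(t,u)$ at the zeros of $W$, indexed by local time. We start at the first zero $t_*$ after time 1, which has $E[t_*^\beta]<\infty$ for $\beta<1/2$.

By Itô's excursion theory [12, Ch. XII], this is a pure jump process. With local time suitably normalized, positive and negative excursions of length $y$ each arrive at rate $y^{-3/2}dy$. The generator is
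$$\mathcal Lh(t,u)=\int_0^\infty\big[h(t+y,u-\kappa^2y)+h(t+y,U(y))-2h(t,u)\big]\,y^{-3/2}dy,$$
where $U(y)$ results from running (1) with $e=1$ for time $y$. During such a negative excursion, $\rho=u/t$ is nondecreasing and $U(y)\le u+y$.

**LEMMA 8.** *Let $0<\beta<1/2$ and $0\le\rho_0<1$. Let $h=t^\beta\varphi(u/t)$, where $\varphi$ is continuous, is zero on $(-\infty,\rho_0]$, and is positive and continuously differentiable on $(\rho_0,1]$.*

*(a) If $\mathcal Lh\ge0$ wherever $\rho>\rho_0$, then $\theta\le\beta$.*

*(b) If $\rho_0=0$ and, for some $\varepsilon>0$, $\mathcal Lh\le-\varepsilon t^{\beta-1/2}$ wherever $\rho>0$, then $\theta\ge\beta$.*

PROOF. Stop the jump process when $t\ge k$ or $\rho\le\rho_0+1/k$, and let $(t_k,u_k)$ be the stopped state. Before stopping, a jump of length $y$ changes $h$ by $O_k(\min\{y,y^\beta\})$. This is integrable against $y^{-3/2}dy$, so Dynkin's formula applies.

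(a) We have $E[h(t_k,u_k)]\ge E[h(t_*,u(t_*))]$. The right side is positive, because $u(t_*)=t_*$ when $W(1)<0$. Suppose $\theta>\beta$. Then $E[\zeta^\beta]<\infty$. But $h(t_k,u_k)\le\zeta^\beta\max\varphi$, and $h(t_k,u_k)\to0$ almost surely. Dominated convergence gives a contradiction.

(b) The function $\mathcal L(t^\beta)$ is a constant multiple of $t^{\beta-1/2}$. So, for small $\varepsilon'>0$, the stopped process $h+\varepsilon't^\beta$ is a nonnegative supermartingale. Hence $\sup_kE[t_k^\beta]<\infty$. The times $t_k$ increase, and their limit is at least $\zeta$ by continuity of $u$. Thus $E[\zeta^\beta]<\infty$, which gives $\theta\ge\beta$. □

For $a>0$ and $0<\beta<1/2$, integration by parts gives
$$I_+(a):=\int_0^\infty\frac{1-(1-v)_+^a}{v^{3/2}}\,dv=2a\,\mathrm{Beta}(\tfrac12,a),$$
$$I_-(\beta):=\int_0^\infty\frac{(1+v)^\beta-1}{v^{3/2}}\,dv=2\beta\,\mathrm{Beta}(\tfrac12,\tfrac12-\beta).$$
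The reflection formula for the Gamma function yields $I_-(\beta)/I_+(\beta)=\tan\pi\beta$.

The quantity $m=u+\kappa^2t$ is unchanged by positive excursions. So for $h=u_+^a\,m^{\beta-a}$, they contribute exactly
$$-\kappa I_+(a)\,h\,u^{-1/2}\tag{7}$$
to $\mathcal Lh$.

**LEMMA 9.** *$\theta>\beta_0:=\pi^{-1}\arctan\kappa$.*

PROOF. Take $h=u_+^{\beta+\delta}m^{-\delta}$, with $\delta>0$ and $\beta+\delta<1/2$. A negative excursion multiplies $u/m=\rho/(\rho+\kappa^2)$ by at most $\min\{U/u,1/\rho\}$. Fix $\eta\in(0,1)$ and substitute $y=uv$.

*Case 1: $\rho\ge1-\eta$.* Negative excursions contribute at most $hu^{-1/2}$ times
$$I_1=\int_0^\infty\Big[(1+v)^\beta\min\{1+v,(1-\eta)^{-1}\}^\delta-1\Big]v^{-3/2}dv.$$

*Case 2: $\rho<1-\eta$.* For $y\le u$ we have $U(y)/(t+y)\le1-\eta/2$. Hence $U(y)\le u+y-c_\eta\min\{y,u\}$ for all $y$, where $c_\eta=1-g(1-\eta/2)>0$. Negative excursions contribute at most $hu^{-1/2}$ times
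$$I_2=\int_0^\infty\Big[(1+v-c_\eta\min\{v,1\})^{\beta+\delta}-1\Big]v^{-3/2}dv.$$

At $(\beta,\delta)=(\beta_0,0)$, we have $I_2<I_1=I_-(\beta_0)=\kappa I_+(\beta_0)$. At this point, $\partial I_1/\partial\delta\to0$ as $\eta\to0$ by dominated convergence, while $I_+'(\beta_0)>0$.

Choose $\eta$ so that $\partial I_1/\partial\delta<\kappa I_+'(\beta_0)$. Then, for small $\delta>0$,
$$\max\{I_1,I_2\}<\kappa I_+(\beta+\delta)$$
at $\beta=\beta_0$. By continuity, this also holds for some $\beta>\beta_0$.

By (7), $\mathcal Lh\le-\varepsilon\,u^{\beta+\delta-1/2}m^{-\delta}$ for some $\varepsilon>0$. Both exponents are negative, $u\le t$, and $m\le(1+\kappa^2)t$. So Lemma 8(b) applies. □

**LEMMA 10.** *The upper bounds in (2) hold.*

PROOF. Let $\rho_0=\kappa/(1+2\kappa)$ and $w=u-\rho_0t$, and take $h=w_+^\beta$ with $\tan^2\pi\beta=2\kappa+4\kappa^2$. Starting from $w>0$, positive excursions lower $w$ at rate $\kappa^2+\rho_0$. Negative excursions raise it at rate at least $g(\rho_0)-\rho_0$. Therefore
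$$\mathcal Lh\ge w^{\beta-1/2}\Big[\sqrt{g(\rho_0)-\rho_0}\;I_-(\beta)-\sqrt{\kappa^2+\rho_0}\;I_+(\beta)\Big].$$
This is nonnegative because
$$\frac{\kappa^2+\rho_0}{g(\rho_0)-\rho_0}=\frac{\kappa^2+\rho_0^2}{\rho_0(1-\rho_0)}=\frac{\kappa(2+4\kappa+4\kappa^2)}{1+\kappa}\le\tan^2\pi\beta.$$
Lemma 8(a) gives the general bound.

Now let $\kappa=1$ and $\beta=3/10$. With $n=m/\rho$, take
$$h=u^{1-\beta}m^{2\beta-1}=t\,n^{\beta-1}(1+\rho)^\beta$$
for $u>0$, and $h=0$ otherwise. During a negative excursion, $n'=m'=1+g(\rho)\le2$, as in Lemma 2.

Put $\lambda=n/(2t)\ge1$ and substitute $y=\lambda tv$. The excursion multiplies $h$ by at least $(1+\lambda v)(1+v)^{\beta-1}$. Moreover,
$$\int_0^\infty\frac{(1+\lambda v)(1+v)^{\beta-1}-1}{v^{3/2}}\,dv=I_-(\beta)\Big(1+\frac{\lambda-1}{2\beta}\Big).$$
The substitution contributes the factor $(\lambda t)^{-1/2}$, and $\lambda t=\lambda(2\lambda-1)u$. Since
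$$\sqrt{\lambda(2\lambda-1)}\le1+\tfrac32(\lambda-1)\le1+\frac{\lambda-1}{2\beta},$$
negative excursions contribute at least $I_-(\beta)hu^{-1/2}$. By (7),
$$\mathcal Lh\ge\big(I_-(0.3)-I_+(0.7)\big)\,hu^{-1/2}.$$
Finally, $I_-(0.3)=0.6\sqrt\pi\,\Gamma(0.2)/\Gamma(0.7)>3.7$, and $I_+(0.7)=1.4\sqrt\pi\,\Gamma(0.7)/\Gamma(1.2)<3.6$. Lemma 8(a) gives $\theta(1)\le3/10$. □

This completes the proof of Theorem 1.

## 5. MORE THAN THREE ARMS

Now let $z\ge2$ be any fixed number. The echo policy keeps a separate budget for each $\text{Arm}_i$ with $i\ge2$, and it always answers with $\text{Arm}_1$.

### 5.1 In the worst case, the teacher only needs to know the best arm

**THEOREM 2.** *Fix the noise distributions and variances of the $z$ shared arms, and let $\kappa=\min_i\sigma_i/\max_i\sigma_i$. The worst case of $R^*$ over the means, including the choice of which arm is best, is $\tilde\Theta(H^{\alpha(\kappa)})$. It is attained by the echo policy with budget $\lceil H^{2/3}\rceil$ per arm, which uses neither the gaps nor the distributions.*

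PROOF. Let $J=T=\lceil H^{2/3}\rceil$. The proof of Lemma 6 applies to each pair $(\text{Arm}_1,\text{Arm}_i)$, with exponent $\theta(\sigma_i/\sigma_1)\ge\theta(\kappa)$. The regret is at most the sum of (6) over $i\ge2$.

For each $i$, the first term of (6) is $\lesssim J^{1-\theta(\kappa)}$. With $v=\Delta_i\sqrt J$, the second is at most
$$CJv\min\{J^{-\theta(\kappa)}\ell^C,\ e^{-cv^2}\}.$$
Using the first bound when $v\le\ell$ and the second otherwise shows that this is also $\lesssim J^{1-\theta(\kappa)}$.

For the lower bound, label the arms so that $\sigma_2/\sigma_1=\kappa$. Take $\Delta_2=H^{-1/3}$ and $\Delta_i=1$ for $i\ge3$. Add two events to those in Lemma 7:

4. Every sample mean of $\text{Arm}_2$ exceeds $\mu_1-1/2$.
5. Every sample mean of each $\text{Arm}_i$ with $i\ge3$ is below $\mu_1-1/2$.

Each has probability at least $c$ for large $H$. To see this, prescribe the signs of a constant number of initial noise terms, control the later sample means by (F2), and apply (F1). Event 4 is adverse, and event 5 is independent of the others.

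On these events, the learner pulls an arm with $i\ge3$ only when it is unseen. A teacher's pull of such an arm changes neither $n$ nor $m$. The proof of Lemma 7 now applies as written. □

### 5.2 The teacher should consider a curriculum

On particular instances, intermediate arms can change the exponent. Theorem 1 shows that it is hard to displace a quiet arm with a much noisier one. The teacher can avoid this by moving the learner through arms of gradually increasing variance.

**THEOREM 3.** *For every $\varepsilon>0$ there are $z$, $\delta>0$ and fixed variances with the following property. For all sufficiently large $H$, there is an instance with normal payoffs in which $R^*\le H^{1/2-\delta}$, but every policy that pulls only $\text{Arm}_*$ and $\text{Arm}_1$ has regret at least $H^{2/3-\varepsilon}$.*

PROOF. By Theorem 1, we can choose $\kappa<1$ with $\theta(\kappa)>1/4$, and then $z$ with $\theta(\kappa^{z-1})<\varepsilon$. Take $\mu_*=\mu_1+1$,
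$$\sigma_i=\kappa^{i-1},\qquad\Delta_i=\frac{i-1}{z-1}H^{-1/3},$$
and $B$ large enough for these values.

*Teaching only with $\text{Arm}_1$.* Use the lower bound argument of Theorem 2 with $\text{Arm}_z$ in the role of $\text{Arm}_2$. Replace event 5 by the event that the first payoffs of $\text{Arm}_2,\dots,\text{Arm}_{z-1}$ are all below $\mu_1-1/2$. This has probability at least $c$, and neither agent pulls these arms again. The regret is therefore $\tilde\Omega(H^{\alpha(\kappa^{z-1})})$, which exceeds $H^{2/3-\varepsilon}$ for large $H$.

*The curriculum.* Let $T=\lceil H^{2/3}\rceil$. After the learner pulls $\text{Arm}_i$ with $i\ge2$, the teacher pulls $\text{Arm}_{i-1}$. Otherwise it pulls $\text{Arm}_*$. It stops teaching for good once the learner has pulled some $\text{Arm}_i$ with $i\ge2$ a total of $T$ times.

Let $D_i$ count the learner's pulls of $\text{Arm}_i$ until then, and let $D=\max_{i\ge2}D_i$. The regret is at most
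$$C\,E[D]+\Delta_zH\,P(D=T)\le C\,E[D].$$

Let $s_i$ be the least power of two strictly above $\max\{D_i,\dots,D_z\}$, and let $s_{z+1}=1$. The teacher pulls $\text{Arm}_i$ fewer than $s_{i+1}$ times. So just before the learner's $(m+1)$st pull of $\text{Arm}_i$, for $1\le m<D_i$, that arm's count lies in $[m,m+s_{i+1})$. The counts of $\text{Arm}_{i-1}$ at these moments are positive and strictly increasing.

If $s_i>s_{i+1}$, then $D_i\ge s_i/2$. Since $\mu_{i-1}>\mu_i$, the event $\mathrm{Chain}(s_{i+1},s_i/2)$ then holds for the pair $(\text{Arm}_{i-1},\text{Arm}_i)$.

Fix a possible value of $(s_2,\dots,s_z)$. Let $E_i$ be this chain event, or the sure event if $s_i=s_{i+1}$. It is increasing in the noise of $\text{Arm}_i$ and decreasing in that of $\text{Arm}_{i-1}$.

Condition on the noise of the first $z-2$ arms. As functions of the noise of $\text{Arm}_{z-1}$, the indicator of $E_{z-1}$ is nondecreasing, and the conditional probability of $E_z$ is nonincreasing. By (F1),
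$$P(E_2\cap\dots\cap E_z)\le P(E_2\cap\dots\cap E_{z-1})\,P(E_z).$$
Iterating and applying Lemmas 4 and 5 gives
$$P(E_2\cap\dots\cap E_z)\lesssim\prod_{i=2}^z(s_i/s_{i+1})^{-\theta(\kappa)}=s_2^{-\theta(\kappa)}.$$
There are $O(\ell^z)$ possible sequences, and $D<s_2\le2T$. Hence $E[D]\lesssim T^{1-\theta(\kappa)}$. The regret is $\tilde O(H^{\alpha(\kappa)})$, and $\alpha(\kappa)<1/2$. □

## 6. RELATED WORK

Stone et al. [15] posed the ad hoc teamwork challenge. Stone and Kraus [17] introduced the teacher–learner bandit and gave a dynamic program for discrete payoffs and a finite horizon; see also [16]. Barrett and Stone [6] carried the qualitative rules over to discounted rewards, and their model is our starting point. Barrett et al. [5] studied the computation of policies in a bandit with explicit messages. To our knowledge, the growth rate of the optimal teacher's regret had not been determined for any family of payoffs.

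Banihashem et al. [4] bound the failure probability of greedy agents that start with a fixed sample. Banihashem, Collina and Slivkins [3] show that failures persist when agents explore within short episodes. Zhou, Li and Wang [19] give regret bounds for greedy rules with pseudo-observations. In our setting the learner is fixed, and the additional samples are real, costly and chosen adaptively.

Walsh and Goschin [18] observed that a teacher can save demonstrations by stopping when a sample mean is favorable. Their goal is an accurate model of the arms, whereas ours is team reward. Jun et al. [8] steer bandit learners by altering their rewards, which our teacher cannot do.

The time change in Lemma 2 is due to Robbins and Siegmund [13]. Combining strong approximation with small shifts is a known method for persistence problems; see Aurzada and Dereich [1]. If $g$ is replaced by the constant 1, survival becomes the occupation time problem of Baldassarri et al. [2], treated rigorously for random walks by Miao and Dembo [11]. Its exponent is $\pi^{-1}\arctan\kappa$, and Lemma 9 shows that ours is strictly larger. Mallein and Miłoś [10] found a different persistence exponent that also depends only on a ratio of variances.

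## 7. CONCLUSIONS AND FUTURE WORK

This paper determines the cost of teaching a greedy teammate up to logarithmic factors. The result holds for every gap with three arms, and in the worst case with any fixed number of arms. Within the sub-Gaussian class, the exponent is set by the relative noise of the arms. One demonstration per mistake, with a budget, attains it.

Several questions remain open. We have defined $\theta$ and bounded it, but we have no closed form. We also do not know whether the logarithmic factors can be removed. For many arms, Theorem 3 shows that the best rate on a given instance can require a curriculum, and finding the best curriculum is a natural next problem. Finally, it would be useful to know how the exponent changes when the teammate explores or forgets.

## 8. REFERENCES

[1] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:236–251, 2013.

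[2] A. Baldassarri, J.-P. Bouchaud, I. Dornic, and C. Godrèche. Statistics of persistent events: An exactly soluble model. *Physical Review E*, 59:R20, 1999.

[3] K. Banihashem, N. Collina, and A. Slivkins. Bandit social learning with exploration episodes. arXiv:2602.05835, 2026.

[4] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. In *NeurIPS*, 2023.

[5] S. Barrett, N. Agmon, N. Hazon, S. Kraus, and P. Stone. Communicating with unknown teammates. In *ECAI*, 2014.

[6] S. Barrett and P. Stone. Ad hoc teamwork modeled with multi-armed bandits: An extension to discounted infinite rewards. In *AAMAS Adaptive Learning Agents Workshop*, 2011.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[8] K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018.

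[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] B. Mallein and P. Miłoś. Brownian motion and random walk above quenched random wall. arXiv:1507.08578, 2015.

[11] J. Miao and A. Dembo. Universal persistence for local time of one-dimensional random walk. arXiv:1703.10306, 2017.

[12] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[13] H. Robbins and D. Siegmund. Sequential tests involving two populations. *Journal of the American Statistical Association*, 69:132–139, 1974.

[14] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)*, 3:4–49, 1984.

[15] P. Stone, G. A. Kaminka, S. Kraus, and J. S. Rosenschein. Ad hoc autonomous agent teams: Collaboration without pre-coordination. In *AAAI*, 2010.

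[16] P. Stone, G. A. Kaminka, S. Kraus, J. S. Rosenschein, and N. Agmon. Teaching and leading an ad hoc teammate: Collaboration without pre-coordination. *Artificial Intelligence*, 203:35–65, 2013.

[17] P. Stone and S. Kraus. To teach or not to teach? Decision making under uncertainty in ad hoc teams. In *AAMAS*, 2010.

[18] T. J. Walsh and S. Goschin. Dynamic teaching in sequential decision making environments. In *UAI*, 2012.

[19] K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.
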